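# The Long-Time Cost of Resampling in Ensemble Kalman Filters with Deterministic Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redrawing the ensemble from a fitted Gaussian at every cycle simplifies the analysis of ensemble Kalman filters and costs little over a fixed number of cycles. This paper asks what it costs in the long run. We consider invertible, detectable linear-Gaussian systems without dynamics noise. For the square-root update and every ensemble size $N$, we find the almost sure exponential rate of each nonzero eigenvalue of the ensemble covariance. Resampling subtracts an explicit penalty $\delta_i\approx i/(2N)$ from the $i$-th growth rate $\lambda_i$ of the dynamics, and the $i$-th eigenvalue collapses exponentially exactly when $\lambda_i<\delta_i$. If this inequality holds for an unstable mode, both the square-root and the perturbed-observation filters diverge. Hence $p$ unstable modes require more than $(p-\frac12)/(1-e^{-2\lambda_p})$ members. Conversely, for hyperbolic dynamics the square-root filter tracks the state with order $p\tau$ members, where $\tau$ is the memory length of the Kalman filter. For normal dynamics with full isotropic observations, the two bounds agree up to a universal constant.

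**Key words.** Ensemble Kalman filter, resampling, ensemble collapse, filter divergence, Lyapunov exponents

**AMS subject classifications.** 60G35, 93E11, 60B20, 37H15

## 1. Introduction

Ensemble Kalman filters estimate the state of a dynamical system using a small number of interacting particles. Al-Ghattas, Bao, and Sanz-Alonso [1] proposed to remove the dependence between particles by redrawing them, at each cycle, from the Gaussian with the current ensemble mean and covariance. For the resulting algorithm, $\mathsf{REnKF}$, they proved dimension-free error bounds of order $N^{-1/2}$ with constants that grow in time. In their experiments it performs much like the filter without resampling.

Each redraw preserves the covariance in expectation, but the errors of successive redraws multiply. This suggests a question: *how many directions can a repeatedly resampled ensemble keep alive?* We answer it for the square-root filter with deterministic linear dynamics, where resampling is the algorithm's only source of randomness. The answer can be far smaller than $N-1$, and weakly unstable modes are the most expensive to retain.

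### 1.1. Resampling and Long-Time Behavior

Without resampling, the square-root filter is well understood in this setting. Its covariance follows the Riccati recursion, which concentrates on the unstable and neutral modes [9]. Under observability conditions the recursion forgets any initial covariance that is nondegenerate on those modes [4]. For hyperbolic, detectable systems with $p$ unstable modes, Cheng, Sanz-Alonso, and Waniorek [5] prove time-uniform accuracy once $N$ is of the order of $p$ plus the effective rank of the initial covariance. This requirement on $N$ does not involve the growth rates.

With nondegenerate dynamics noise and no resampling, time-uniform estimates for the perturbed-observation filter appear in [6, 7]. The paper [13] studies the spectral effect of one multinomial or residual resampling step. We know of no earlier long-time analysis of $\mathsf{REnKF}$ for unstable dynamics.

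Without dynamics and observations, repeated Gaussian resampling is a basic example of model collapse [3]. It is then governed by a product of Gaussian matrices, whose Lyapunov exponents were computed by Newman [12]. Our penalties are the negatives of his exponents.

When the dynamics and observations are isotropic and $N$ exceeds the dimension, the square-root ensemble precision follows a matrix Kesten recursion of the kind studied in [2, 8, 10]. In particular, [10] reduces diagonal entries of such recursions to scalar perpetuities, and we use a similar reduction. Our systems need not be orthogonally invariant, and some directions may collapse while others survive.

### 1.2. Main Contributions

For invertible, detectable linear-Gaussian systems without dynamics noise, we prove three results.

- Theorem 3.1 gives the exponential rates of the covariance eigenvalues for every $N$. They are exact for the square-root update and are upper bounds for perturbed observations.
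- Theorem 3.2 shows that either filter diverges if the growth rate of an unstable mode is below its penalty. The square-root filter can also diverge when no unstable mode collapses.
- Theorem 3.3 gives an ensemble size that suffices for the square-root filter to track hyperbolic dynamics. It depends only on the unstable part of the system.

In particular, the deterioration over time of the bounds in [1] reflects the behavior of the algorithm. No condition on $N$ involving only the effective dimensions of [1] can prevent it, even in dimension one.

### 1.3. Outline

Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs. Section 6 concludes.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $e_i$ for the coordinate vectors. The eigenvalues of $\Sigma\succeq0$ are $s_1(\Sigma)\ge s_2(\Sigma)\ge\cdots$. For a sequence of scalars, vectors, or matrices,
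$$\Lambda(X_j):=\limsup_{j\to\infty}\frac1j\log|X_j|.$$
Statements involving $\Lambda$ or $o(j)$ hold almost surely. The symbols $c,C$ denote positive universal constants that may change between occurrences.

## 2. Problem Setting and Ensemble Kalman Filters with Resampling

Consider a state $u_j\in\mathbb R^d$ and observations $y_j$ given by
$$u_0\sim\mathcal N(\mu_0,\Sigma_0),\qquad u_j=Au_{j-1},\qquad y_j=Hu_j+\eta_j,\qquad \eta_j\sim\mathcal N(0,\Gamma),$$
where $\Sigma_0,\Gamma\succ0$ and $u_0,\eta_1,\eta_2,\dots$ are independent.

**Standing assumption.** The matrix $A$ is invertible and $(A,H)$ is detectable.

The Kalman filter mean and covariance are denoted by $\mu_j$ and $\Sigma_j$. Detectability implies $\sup_j|\Sigma_j|<\infty$. The gain and covariance-update operators are
$$\mathscr K(\Sigma)=\Sigma H^\top(H\Sigma H^\top+\Gamma)^{-1},\qquad \mathscr C(\Sigma)=(I-\mathscr K(\Sigma)H)\Sigma .$$
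Fix $N\ge2$ and put $n=N-1$. Sample covariances are normalized by $n$.

**Algorithm ($\mathsf{REnKF}$ [1]).** Set $\widehat\mu_0=\mu_0$ and $\widehat\Sigma_0=\Sigma_0$. For $j=1,2,\dots$:

1. **Resampling.** Draw $N$ independent particles from $\mathcal N(\widehat\mu_{j-1},\widehat\Sigma_{j-1})$. Call their sample mean $\widehat\mu_{j-1}+\nu_j$ and their sample covariance $S_j$.
2. **Forecast.** Apply $A$ to each particle. The mean and covariance become $\widehat m_j=A(\widehat\mu_{j-1}+\nu_j)$ and $\widehat C_j=AS_jA^\top$.
3. **Analysis.** With $K_j=\mathscr K(\widehat C_j)$, use one of two updates.
   - *Square root:* set $\widehat\mu_j=\widehat m_j+K_j(y_j-H\widehat m_j)$ and $\widehat\Sigma_j=\mathscr C(\widehat C_j)$.
   - *Perturbed observations:* move each particle $v$ to $v+K_j(y_j+\eta-Hv)$, with a fresh $\eta\sim\mathcal N(0,\Gamma)$ for each particle. Let $\widehat\mu_j,\widehat\Sigma_j$ be the new sample moments.

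The error $x_j:=\widehat\mu_j-u_j$ satisfies
$$x_j=(I-K_jH)A(x_{j-1}+\nu_j)+K_j\widetilde\eta_j. \tag{2.1}$$
Here $\widetilde\eta_j=\eta_j$ for the square-root update. For perturbed observations, $\widetilde\eta_j$ also includes the average perturbation. We say that the filter *diverges* if $\Lambda(x_j)>0$ almost surely. By the Borel–Cantelli lemma, no positive moment of the error is then bounded in time.

Let $\mathcal F_j$ be generated by all randomness through cycle $j$. Realize the algorithm's draws as affine images of standard normal samples, and let $\mathcal G$ be generated by the deviations of those samples from their sample means. All covariances and gains are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $x_0$, $\widetilde\eta_j$, and $\nu_j\sim\mathcal N(0,\widehat\Sigma_{j-1}/N)$ are independent centered Gaussians.

## 3. Long-Time Behavior of the Resampled Filter

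### 3.1. Setting and Preliminaries

Let $\lambda_1\ge\dots\ge\lambda_d$ be the logarithms of the moduli of the eigenvalues of $A$, and set $\lambda_{d+1}=-\infty$. Let $p$ be the number of positive $\lambda_i$. Define the *resampling penalties*
$$\delta_i:=-\frac12\,\mathbb E\log\frac{\chi^2_{N-i}}{n}=\frac12\Big[\log\frac n2-\psi\Big(\frac{N-i}2\Big)\Big],\qquad 1\le i\le n,$$
where $\psi$ is the digamma function. They are positive and strictly increasing in $i$. Set $\delta_0=0$, and $\delta_i=\infty$ for $i>n$. The number of *surviving modes* is
$$r:=\#\{1\le i\le d:\lambda_i\ge\delta_i\}\le\min\{p,n\}.$$
Thus $\lambda_i\ge\delta_i$ exactly when $i\le r$.

The standard inequalities $\log(t-\frac12)<\psi(t)<\log t-\frac1{2t}$ give $t-\frac12<e^{\psi(t)}<t-\frac14$ for $t\ge\frac12$. Therefore
$$1-\frac in<e^{-2\delta_i}<1-\frac{i-1/2}{n},\qquad 1\le i\le n. \tag{3.1}$$
Mode $i$ thus survives if $n(1-e^{-2\lambda_i})\ge i$, and does not if $n(1-e^{-2\lambda_i})\le i-\frac12$.

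Finally, suppose $p\ge1$ and let $\mathcal U$ be the unstable subspace of $A$. By detectability,
$$|v|_*^2:=\sum_{k\ge0}|\Gamma^{-1/2}HA^{-k}v|^2$$
defines a Euclidean norm on $\mathcal U$. Let $\Sigma_\infty=\sum_{i\le p}v_iv_i^\top$ for a basis of $\mathcal U$ that is orthonormal in this norm. This is the steady-state Kalman covariance. Define the *memory length*
$$\tau:=\min\{k\ge1:\ |A^{-k}v|_*\le\tfrac12|v|_*\ \text{ for all }v\in\mathcal U\}.$$
In words, the latest $\tau$ observations supply at least three quarters of the steady-state information in every unstable direction. Considering the spectral radius of $A^{-1}$ on $\mathcal U$ gives $\tau\ge(\log2)/\lambda_p$.

### 3.2. Main Results

**Theorem 3.1 (Covariance Spectrum).** *For the square-root $\mathsf{REnKF}$ and every $1\le i\le\min\{d,n\}$, almost surely*
$$\lim_{j\to\infty}\frac1j\log s_i(\widehat\Sigma_j)=2\min\{0,\lambda_i-\delta_i\}. \tag{3.2}$$
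*Moreover,*
$$\lim_{j\to\infty}\frac1j\sum_{l=1}^j\log\det(I+\Gamma^{-1}H\widehat C_lH^\top)=2\sum_{i\le r}(\lambda_i-\delta_i). \tag{3.3}$$
*For perturbed observations, $\Lambda(s_i(\widehat\Sigma_j))\le2\min\{0,\lambda_i-\delta_i\}$.*

The remaining eigenvalues vanish for $j\ge1$. The square-root ensemble therefore keeps exactly $r$ directions from collapsing exponentially. Beyond detectability, the observation model has no influence on this number.

**Theorem 3.2 (Divergence).** *The following hold almost surely.*

*(i) For either update, if $p\ge1$ and $\lambda_p<\delta_p$, then*
$$\Lambda(x_j)\ge\lambda_p\,(1-\lambda_p/\delta_p)>0.$$
*In particular, both filters diverge whenever $N-1\le(p-\frac12)/(1-e^{-2\lambda_p})$.*

*(ii) For the square-root update,*
$$\max\Big\{\lambda_{r+1},\ \frac1r\sum_{i\le r}(2\delta_i-\lambda_i)\Big\}\le\liminf_{j\to\infty}\frac1j\log|x_j|\le\Lambda(x_j)\le\max\{\lambda_{r+1},\delta_r\},$$
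*where the average is omitted if $r=0$.*

Since $\Lambda(\mu_j-u_j)\le0$, any positive lower bound here also holds for the distance $|\widehat\mu_j-\mu_j|$ to the Kalman mean. Part (ii) gives the exact growth rate $\lambda_{r+1}$ whenever $\lambda_{r+1}\ge\delta_r$.

**Theorem 3.3 (Tracking).** *There is a universal constant $C$ with the following property. Suppose that $A$ has no eigenvalue of modulus one, that $p\ge1$, and that $N-1\ge Cp\tau$. Then the errors $(x_j)_{j\ge0}$ of the square-root $\mathsf{REnKF}$ are bounded in probability, and $\Lambda(x_j)\le0$. Moreover, for $0<t\le1$,*
$$\limsup_{j\to\infty}\mathbb P\big(|\widehat\Sigma_j-\Sigma_\infty|>t|\Sigma_\infty|\big)\le\frac Ct\sqrt{\frac{p\tau}{N-1}}. \tag{3.4}$$

The state dimension may be arbitrarily larger than $N$ in all three theorems.

**Remark 3.4 (Inflation).** Resampling with covariance $\alpha\widehat\Sigma_{j-1}$ has the same effect on the covariance recursion as replacing $A$ by $\sqrt\alpha A$. Suppose $(\sqrt\alpha A,H)$ is detectable and $N>p\ge1$. By Theorem 3.1, the $p$-th eigenvalue of the square-root filter then avoids exponential collapse exactly when $\alpha\ge e^{2(\delta_p-\lambda_p)}$.

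## 4. Examples

### 4.1. Scalar Dynamics

Let $d=1$ with scalar observations, $A=a$, and $\lambda=\log|a|>0$. Write $\delta=\delta_1\approx1/(2n)$. For the square-root update, $\Omega_j=1/\widehat\Sigma_j$ and $z_j=\Omega_jx_j$ satisfy
$$\Omega_j=\frac{\Omega_{j-1}}{a^2W_j}+\frac{H^2}\Gamma,\qquad z_j=\frac{z_{j-1}+\Omega_{j-1}\nu_j}{aW_j}+\frac{H\eta_j}\Gamma,$$
with $W_j\sim\chi_n^2/n$ independent. Apart from the boundary cases, there are three regimes.

- If $\lambda<\delta$, the variance collapses and the error grows at rate $\lambda$.
- If $\delta<\lambda<2\delta$, then $\mathbb E\log(a^2W_j)>0$, so $\Omega_j$ converges in law to a finite positive limit. The reported variance settles into equilibrium, yet the error grows at rate at least $2\delta-\lambda$.
- If $\lambda>2\delta$, then $\mathbb E|aW_j|^{-s}<1$ for small $s>0$. The recursions give bounded $s$-th moments for $\Omega_j$ and $z_j$. Since $\Omega_j\ge H^2/\Gamma$ for $j\ge1$, the error is bounded in probability.

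### 4.2. Normal Dynamics with Full Observations

Let $A$ be normal and hyperbolic with $p\ge1$, and let $H^\top\Gamma^{-1}H=hI$. On $\mathcal U$, the norm $|\cdot|_*$ is given by the matrix $h(I-(AA^\top)^{-1})^{-1}$, which commutes with $A$. Hence $\tau=\lceil(\log2)/\lambda_p\rceil$.

Let $N_*$ be the smallest ensemble size from which on the square-root filter satisfies $\Lambda(x_j)\le0$. Theorems 3.2 and 3.3 give
$$\frac{cp}{\min\{1,\lambda_p\}}\le N_*\le\frac{Cp}{\min\{1,\lambda_p\}}.$$

If $A$ is the time-$\Delta t$ map of a fixed linear flow, then $\lambda_p$ is proportional to $\Delta t$. Assimilating and resampling more often therefore requires more particles. For $p=10$ and $\lambda_p=0.005$, both resampled filters diverge for every $N\le955$. Without resampling, eleven particles suffice to represent all the unstable modes.

## 5. Proofs of the Main Results

Subsection 5.1 gives estimates valid for both updates. Subsections 5.2, 5.3, and 5.4 prove the three theorems in turn. Facts about Wishart matrices are collected in Lemma A.1.

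### 5.1. Preliminary Results

**Coordinates.** The real Jordan form gives $A=PDUP^{-1}$, where $D=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_d})$, the matrix $U$ commutes with $D$, and $|U^{\pm j}|$ grows at most polynomially. Express the state at time $j$ in the basis $PU^j$ and multiply the observations by $\Gamma^{-1/2}$. The algorithm is equivariant under these changes, and exponential rates are unaffected.

Until Subsection 5.4 we therefore take the dynamics to be $D$, the noise covariance to be $I$, and the observation matrices to be $H_j=\Gamma^{-1/2}HPU^j$. Note that $\Lambda(H_j)\le0$.

**Almost sure estimates.** We use three consequences of the Borel–Cantelli lemma.

- **(B1)** If $\mathbb E|X_j|\le e^{o(j)}$, then $\Lambda(X_j)\le0$.
- **(B2)** Fix $m\ge1$. For each $L\ge0$, let $(X_{L,l})_{l>L}$ be i.i.d. with law $\chi^2_m/n$. Then, uniformly in $L\le k\le j$,
$$\prod_{l=k+1}^jX_{L,l}=\exp\big((j-k)\,\mathbb E\log(\chi_m^2/n)+o(j)\big).$$
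Indeed, by Chernoff's bound a deviation of size $\varepsilon j$ in the exponent has probability exponentially small in $j$, and there are $O(j^2)$ pairs $(L,k)$.
- **(B3)** If the real variable $X_j$ is conditionally Gaussian with standard deviation $\sigma_j$ and any mean, then $|X_j|\ge\sigma_j/j^2$ for all large $j$.

The chi-squared factors below are adapted and have a fixed law given the past. They are therefore i.i.d. in time.

**Lemma 5.1 (Analysis Step).** *For either update:*

*(a) $\mathbb E[\widehat\Sigma_j\mid\mathcal F_{j-1},S_j]=\mathscr C(\widehat C_j)\preceq\widehat C_j$, and $K_jK_j^\top\preceq\widehat C_j$.*

*(b) $\mathbb E\widehat\Sigma_j\preceq\Sigma_j$. In particular, $\Lambda(\widehat\Sigma_j)\le0$ and $\Lambda(\widehat C_j)\le0$.*

*(c) Almost surely, all principal submatrices of $\widehat\Sigma_j$, $S_j$, and $\widehat C_j$ of order at most $n$ are invertible.*

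*Proof.* The matrix $\mathscr C(\Sigma)$ is the minimum, in the semidefinite order, of
$$(I-KH_j)\Sigma(I-KH_j)^\top+KK^\top,$$
and the minimum is attained at $K=\mathscr K(\Sigma)$. This gives (a). It also shows that $\mathscr C$ is monotone and concave. Part (b) follows by induction, as for the filter without resampling [7], and by (B1).

For (c), write $\widehat C_j=XX^\top$, where $X\in\mathbb R^{d\times n}$ holds the normalized forecast anomalies. Put $Y=H_jX$. Then $\widehat\Sigma_j=(XM)(XM)^\top$, where, for the two updates respectively,
$$M=(I+Y^\top Y)^{-1/2}\quad\text{or}\quad M=(I+Y^\top Y)^{-1}(I+Y^\top E).$$
Here $E$ has independent $\mathcal N(0,1/n)$ entries. In the second case $\det M$ is a nonzero polynomial in $E$, so $M$ is almost surely invertible in both cases. The analysis step thus preserves the property in (c). So do Gaussian resampling and multiplication by $D$. ∎

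For $i\le\min\{d,n\}$ and $l\ge i$, define
$$\sigma_{l,i}(\Sigma):=\min\{w^\top\Sigma w:\ w\in e_l+\operatorname{span}(e_1,\dots,e_{i-1})\}.$$
This is the conditional variance of coordinate $l$ given the first $i-1$ coordinates. It is monotone, concave, and homogeneous in $\Sigma$.

**Lemma 5.2 (Conditional Variances).** *For either update,*
$$\sigma_{l,i}(\widehat C_j)=e^{2\lambda_l}X_j\,\sigma_{l,i}(\widehat\Sigma_{j-1}), \tag{5.1}$$
*where the $X_j$ are i.i.d. with law $\chi^2_{N-i}/n$. Both $\Lambda(\sigma_{l,i}(\widehat\Sigma_j))$ and $\Lambda(\sigma_{l,i}(\widehat C_j))$ are at most $2(\lambda_l-\delta_i)$.*

*Proof.* Identity (5.1) follows from Lemma A.1(a) with a leading block of order $i-1$. By Jensen's inequality and Lemma 5.1(a),
$$\frac{\sigma_{l,i}(\widehat\Sigma_j)}{e^{2\lambda_lj}X_1\cdots X_j}$$
is a nonnegative supermartingale. It is therefore almost surely bounded. The law of large numbers for $\log X_j$ completes the proof. ∎

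### 5.2. Proof of Theorem 3.1

#### 5.2.1. Upper Bound

The matrix $\widehat\Sigma_j$ is the sum of a matrix of rank $i-1$ and its conditional covariance given the first $i-1$ coordinates. Hence $s_i(\widehat\Sigma_j)\le\sum_{l\ge i}\sigma_{l,i}(\widehat\Sigma_j)$. Lemmas 5.1(b) and 5.2 give, for either update,
$$\Lambda(s_i(\widehat\Sigma_j))\le2\min\{0,\lambda_i-\delta_i\}. \tag{5.2}$$

#### 5.2.2. Surviving and Collapsing Blocks

Now consider the square-root update. Label the first $r$ coordinates by $+$ and the others by $-$, omitting terms that involve an empty block. Describe a covariance $\Sigma$ by its marginal precision, regression matrix, and conditional covariance:
$$\Omega=\Sigma_{++}^{-1},\qquad B=\Sigma_{-+}\Omega,\qquad Q=\Sigma_{--}-B\Sigma_{+-}. \tag{5.3}$$
We write $\Omega_j,B_j,Q_j$ for the blocks of $\widehat\Sigma_j$. We add a prime for those of $S_j$ and a superscript $f$ for those of $\widehat C_j$.

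By Lemma A.1(a), resampling and forecast give
$$\begin{aligned}\Omega_j'&=\Omega_{j-1}^{1/2}W_j^{-1}\Omega_{j-1}^{1/2},&\qquad B_j'&=B_{j-1}+Q_{j-1}^{1/2}Z_j(\Omega_j'/n)^{1/2},\\ \Omega_j^f&=D_+^{-\top}\Omega_j'D_+^{-1},& B_j^f&=D_-B_j'D_+^{-1}.\end{aligned} \tag{5.4}$$
Here $nW_j$ is a standard Wishart matrix and $Z_j$ is a standard Gaussian matrix, both independent of the past.

For the analysis step, put
$$G_j=H_{j,+}+H_{j,-}B_j^f,\qquad\Gamma_j=I+H_{j,-}Q_j^fH_{j,-}^\top,\qquad J_j=Q_j^fH_{j,-}^\top\Gamma_j^{-1}.$$
Under the Gaussian forecast law, the $+$ coordinates are observed through $G_j$ with noise covariance $\Gamma_j$. Given those coordinates, the others are updated with gain $J_j$. Therefore
$$\Omega_j=\Omega_j^f+G_j^\top\Gamma_j^{-1}G_j,\qquad B_j=B_j^f-J_jG_j,\qquad Q_j=(I-J_jH_{j,-})Q_j^f. \tag{5.5}$$

Lemma 5.2 with $i=r+1$, together with $J_jJ_j^\top\preceq Q_j^f$, gives
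$$|D_-^{-j}Q_j^{1/2}|+|D_-^{-j}(Q_j^f)^{1/2}|+|D_-^{-j}J_j|\le e^{-\delta_{r+1}j+o(j)}. \tag{5.6}$$
If $r=n$, the left side vanishes for $j\ge1$. Since $|D_-|=e^{\lambda_{r+1}}<e^{\delta_{r+1}}$, the matrices $Q_j$, $Q_j^f$, and $J_j$ decay exponentially.

The collapsing coordinates could still affect the surviving ones through a large $B_j^f$. The next lemma rules this out.

**Lemma 5.3 (Surviving Block).** *The sequences $B_j^f$ and $B_j$ are almost surely bounded, and $\Lambda(\Omega_j)\le0$. If $\lambda_{r+1}<\lambda_r$, then $B_j^f$ and $B_j$ decay exponentially.*

*Proof.* Let $\beta_j=1+\max_{l\le j}|B_l^f|$. For $i\le r$, equations (5.4)–(5.5) and Lemma A.1(b) give
$$(\Omega_j)_{ii}\le e^{-2\lambda_i}X_{j,i}\,(\Omega_{j-1})_{ii}+|H_j|^2\beta_j^2 .$$
For each $i$, the factors $X_{j,i}=(\Omega_j')_{ii}/(\Omega_{j-1})_{ii}$ are i.i.d. with law $n/\chi^2_{N-r}$. Their logarithmic mean is $2\delta_r\le2\lambda_i$. Iterating and using (B2), we obtain
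$$\operatorname{Tr}\Omega_j+\operatorname{Tr}\Omega_{j+1}'\le e^{o(j)}\beta_j^2. \tag{5.7}$$

Insert this bound in the recursions for $B$. Since $Q_j$ and $J_j$ decay exponentially, there is a sequence $\varepsilon_j$ with $\Lambda(\varepsilon_j)<0$ such that
$$|B_j-B_j^f|\le\varepsilon_j\beta_j,\qquad|B_{j+1}^f|\le e^{\lambda_{r+1}-\lambda_r}\big(|B_j^f|+\varepsilon_j\beta_j\big).$$
Thus $\beta_{j+1}\le(1+\varepsilon_j)\beta_j$, so $\beta_j$ is bounded. All the assertions follow from (5.7) and the last display. ∎

#### 5.2.3. Lower Bound and Information Rate

By (5.5),
$$(1+|H_j|^2|Q_j^f|)^{-1}Q_j^f\preceq Q_j\preceq Q_j^f.$$
Let $m=\min\{d,n\}$. For $r<i\le m$, the quantity $\sigma_{i,i}$ is a conditional variance of the block $Q$. The analysis step therefore multiplies it by a factor exponentially close to one. With (5.1), this gives
$$\frac1j\log\sigma_{i,i}(\widehat\Sigma_j)\to2(\lambda_i-\delta_i).$$

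By eigenvalue interlacing, the product of the $m$ largest eigenvalues is at least the leading principal minor of order $m$. Hence, by Lemma 5.3,
$$\prod_{i\le m}s_i(\widehat\Sigma_j)\ge\frac1{\det\Omega_j}\prod_{r<i\le m}\sigma_{i,i}(\widehat\Sigma_j)\ge\exp\Big(2j\sum_{r<i\le m}(\lambda_i-\delta_i)-o(j)\Big).$$
This rate is the sum of the upper bounds (5.2). Each of those bounds is therefore attained as a limit, which proves (3.2).

For (3.3), we have $I+H_j\widehat C_jH_j^\top=\Gamma_j+G_j(\Omega_j^f)^{-1}G_j^\top$. Consequently
$$\det(I+H_j\widehat C_jH_j^\top)=\det\Gamma_j\,\frac{\det\Omega_j}{\det\Omega_j^f}=\det\Gamma_j\,\frac{\det\Omega_j}{\det\Omega_{j-1}}\,(\det D_+)^2\det W_j.$$
Take logarithms and sum. The series $\sum_j\log\det\Gamma_j$ converges. Lemmas 5.1(b) and 5.3 give $\log\det\Omega_j=o(j)$. Finally, $\mathbb E\log\det W_j=-2\sum_{i\le r}\delta_i$ by Lemma A.1(b), and the law of large numbers gives (3.3). ∎

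### 5.3. Proof of Theorem 3.2

#### 5.3.1. Divergence for Both Updates

In a collapsed direction the filter makes almost no corrections. Its error there cannot be smaller than that of the Kalman filter, and the dynamics amplify this error. We now make this precise.

By interlacing, there is a unit vector $w_L$, determined by $\widehat\Sigma_L$ and supported on the first $p$ coordinates, such that
$$t_L:=w_L^\top\widehat\Sigma_Lw_L\le s_p(\widehat\Sigma_L).$$
By (5.2), $\Lambda(t_L)\le-2(\delta_p-\lambda_p)$. If $p>n$, then $t_L=0$ for $L\ge1$.

*The error at time $L$.* Given $\mathcal G$, the variable $w_L^\top x_L$ is a centered Gaussian. The estimator $\widehat\mu_L$ uses only $y_1,\dots,y_L$ and independent randomness. Optimality of the Kalman filter therefore bounds the conditional variance below by $w_L^\top\Sigma_Lw_L$. Now
$$\Sigma_L^{-1}=D^{-L}\Sigma_0^{-1}D^{-L}+\sum_{l=1}^LD^{l-L}H_l^\top H_lD^{l-L},$$
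and $|D^{-k}w_L|\le1$ for $k\ge0$. Thus $w_L^\top\Sigma_Lw_L\ge(w_L^\top\Sigma_L^{-1}w_L)^{-1}\ge e^{-o(L)}$. By (B3),
$$|w_L^\top x_L|\ge e^{-o(L)}. \tag{5.8}$$

*The corrections after time $L$.* Fix $\theta\in(0,1)$. Set $L=\lceil\theta j\rceil$ and $w_{L,l}=D^{L-l}w_L$. By (2.1),
$$w_{L,l}^\top x_l-w_{L,l-1}^\top x_{l-1}=w_{L,l-1}^\top\nu_l+w_{L,l}^\top K_l\big(\widetilde\eta_l-H_lD(x_{l-1}+\nu_l)\big). \tag{5.9}$$
For $l>L$, iterating Lemma 5.1(a) shows that $(w_{L,l-1}^\top\nu_l)^2$ and $|K_l^\top w_{L,l}|^2$ have expectation at most $t_L$ given $\mathcal F_L$. By Markov's inequality and Borel–Cantelli, for all large $j$ both are at most $j^3t_L$ for every $L<l\le j$.

Sum (5.9) over these $l$. Using (5.8) and $|w_{L,j}|\le e^{-\lambda_p(j-L)}$, we get
$$1\le e^{o(j)}\big(e^{-\lambda_p(j-L)}+t_L^{1/2}\big)\Big(1+\max_{l\le j}|x_l|\Big).$$
Hence $\Lambda(x_j)\ge\min\{\lambda_p(1-\theta),(\delta_p-\lambda_p)\theta\}$. Choose $\theta=\lambda_p/\delta_p$, or let $\theta\downarrow0$ if $\delta_p=\infty$. Together with (3.1), this proves (i).

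#### 5.3.2. Error Recursion for the Square-Root Update

Consider a solution of (2.1), either with its noise terms ($\iota=1$) or with $\nu_j$ and $\eta_j$ set to zero ($\iota=0$). For the forecast error $x_j^f=D(x_{j-1}+\nu_j)$, define
$$g_j=|(\Omega_j^f)^{1/2}x_{j,+}^f|,\qquad b_j=x_{j,-}^f-B_j^fx_{j,+}^f,\qquad\varphi_j=D_-^{-j}b_j.$$
The marginal and conditional updates that gave (5.5) also give
$$\begin{aligned}\Omega_jx_{j,+}&=\Omega_j^fx_{j,+}^f+G_j^\top\Gamma_j^{-1}(\eta_j-H_{j,-}b_j),\\ x_{j,-}-B_jx_{j,+}&=b_j+J_j(\eta_j-H_{j,-}b_j).\end{aligned} \tag{5.10}$$

There is a standard normal vector $\zeta_{j+1}$, independent of $\mathcal F_j$ and $S_{j+1}$, such that
$$\sqrt N\,\nu_{j+1,+}=\Omega_j^{-1/2}\zeta_{j+1,+},\qquad\sqrt N\,(\nu_{j+1,-}-B_j\nu_{j+1,+})=Q_j^{1/2}\zeta_{j+1,-}.$$
Since $\Omega_j$ dominates both $\Omega_j^f$ and $G_j^\top\Gamma_j^{-1}G_j$, the first line of (5.10) yields
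$$|\Omega_j^{1/2}x_{j,+}|\le g_j+|\eta_j|+|H_{j,-}b_j|.$$
Also $g_{j+1}=|(\Omega_{j+1}')^{1/2}(x_j+\nu_{j+1})_+|$. Lemma A.1(b) therefore gives
$$g_{j+1}\le Y_{j+1}\big(g_j+e^{o(j)}(\iota+|b_j|)\big), \tag{5.11}$$
where the $Y_j^2$ are i.i.d. with law $n/\chi^2_{N-r}$. (If $(x_j+\nu_{j+1})_+=0$, use any fixed direction to define $Y_{j+1}$.)

The second line of (5.10) and (5.4) give
$$D_-^{-1}b_{j+1}=b_j+J_j(\eta_j-H_{j,-}b_j)+Q_j^{1/2}\Big(\frac{\zeta_{j+1,-}}{\sqrt N}-Z_{j+1}(\Omega_{j+1}'/n)^{1/2}(x_j+\nu_{j+1})_+\Big).$$
By (5.6),
$$|\varphi_{j+1}-\varphi_j|\le e^{-\delta_{r+1}j+o(j)}(\iota+|b_j|+g_{j+1}). \tag{5.12}$$
The $o(j)$ terms in (5.11) and (5.12) do not depend on the solution.

Let $\rho=\max\{\lambda_{r+1},\delta_r\}$, so that $0\le\rho<\delta_{r+1}$. For a solution started at time $L\ge1$, put
$$M_j=\iota+g_L+\max_{L\le l\le j}|\varphi_l|.$$
Then $|b_l|\le e^{\lambda_{r+1}l}M_j$ for $L\le l\le j$. Iterating (5.11) with (B2), and then applying (5.12), we obtain
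$$g_{j+1}\le e^{\rho j+o(j)}M_j,\qquad|\varphi_{j+1}-\varphi_j|\le\varepsilon_jM_j,\qquad\Lambda(\varepsilon_j)<0. \tag{5.13}$$
In particular $M_{j+1}\le(1+\varepsilon_j)M_j$, so $M_j$ and $\varphi_j$ are bounded. If one adapted solution is specified for each $L$, the uniformity in (B2) allows one sequence $\varepsilon_j$ to serve for all of them.

#### 5.3.3. Bounds on the Error Rate

*Upper bound.* Apply (5.13) to the actual error, with $L=1$. We have $|x_{j,+}^f|\le|\widehat C_j|^{1/2}g_j$ and $x_{j,-}^f=b_j+B_j^fx_{j,+}^f$. Thus $\Lambda(x_j^f)\le\rho$. Since $x_{j-1}=D^{-1}x_j^f-\nu_j$, also $\Lambda(x_j)\le\rho$.

*Reduction of the lower bound.* Let $\Phi_j=(I-K_jH_j)D\cdots(I-K_1H_1)D$. This matrix is invertible because
$$\det(I-K_lH_l)=\det(I+H_l\widehat C_lH_l^\top)^{-1}. \tag{5.14}$$
Given $\mathcal G$ and all the $\nu_l,\eta_l$, the error $x_j$ is Gaussian with covariance $\Phi_j\Sigma_0\Phi_j^\top$. Apply (B3) to its component along a leading left singular vector of $\Phi_j$. This gives
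$$\liminf_{j\to\infty}\frac1j\log|x_j|\ge\gamma:=\liminf_{j\to\infty}\frac1j\log|\Phi_j|.$$

*The first collapsed mode.* Suppose $r<d$. For each $L$, take the noise-free solution with $x_L^f=D^Le_{r+1}$. Then $g_L=0$, $M_L=1$, and $\varphi_L$ is the first coordinate vector of the $-$ block. By (5.13),
$$\sup_{j\ge L}|\varphi_j-\varphi_L|\le\prod_{j\ge L}(1+\varepsilon_j)-1<\tfrac12$$
for all large $L$. For such an $L$ we have $|b_j|\ge\frac12e^{\lambda_{r+1}j}$ for all $j\ge L$. By invertibility, this solution is $x_j^f=D\Phi_{j-1}v$ for some vector $v$. Since $B_j^f$ is bounded, $\gamma\ge\lambda_{r+1}$.

*The surviving modes.* Suppose $r\ge1$. Apply (5.13) to the $d$ noise-free solutions with $x_0=e_1,\dots,e_d$. Their $\varphi_j$ are bounded. Hence, for $i>r$, row $i$ of
$$\begin{pmatrix}I&0\\-B_{j+1}^f&I\end{pmatrix}D\Phi_j$$
has norm $O(e^{\lambda_ij})$. The first $r$ rows have norm $O(|\Phi_j|)$. By Hadamard's inequality,
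$$\log|\det\Phi_j|\le r\log|\Phi_j|+j\sum_{i>r}\lambda_i+O(1).$$
By (5.14) and (3.3), the left side equals $j\sum_{i\le d}\lambda_i-2j\sum_{i\le r}(\lambda_i-\delta_i)+o(j)$. Therefore $r\gamma\ge\sum_{i\le r}(2\delta_i-\lambda_i)$, which completes the proof of (ii). ∎

### 5.4. Proof of Theorem 3.3

We first prove a contraction estimate on the unstable subspace. It allows the observation model to be perturbed, which will account for the stable modes.

#### 5.4.1. Contraction over One Memory Length

**Lemma 5.4 (Block Contraction).** *There are universal constants $m_0\in\mathbb N$ and $c,C>0$ with the following property. Let $F$ be an invertible $p\times p$ matrix with $|F|\le1$ and $|F^\tau|\le\frac12$. Put $R=I-F^\top F$ and $T=m_0\tau$, and suppose $\vartheta:=\sqrt{pT/n}\le c$.*

*On a filtered probability space, let $nW_k$ be adapted standard Wishart matrices with $n$ degrees of freedom, each independent of the past. Let $R_k\succeq0$ be adapted, with $|R_k-R|\le\vartheta/T$. Starting from fixed $\Omega_0\succ0$ and $h_0\in\mathbb R^p$, define*
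$$\Omega_k'=\Omega_{k-1}^{1/2}W_k^{-1}\Omega_{k-1}^{1/2},\qquad\Omega_k=F^\top\Omega_k'F+R_k,\qquad\Psi_k=\Omega_k^{-1}F^\top\Omega_k', \tag{5.15}$$
*and $h_k=\Psi_kh_{k-1}$. Set $q_k=h_k^\top\Omega_kh_k$ and $V_k=(1+|\Omega_k|)q_k$. Then*
$$\mathbb E|\Omega_T-I|\le\tfrac12|\Omega_0-I|+C\vartheta,\qquad\max_{k\le T}\mathbb Eq_k\le2q_0,\qquad\mathbb EV_T\le\tfrac12V_0.$$

*Proof.* The constants $C$ below do not depend on $m_0$. Put $\epsilon=2^{-m_0}$, so that $|F^T|\le\epsilon$.

*Controlling scalar products.* Let $\Pi$ be a product of at most $T$ independent copies of $X=n/\chi^2_{N-p}$. The function $t\mapsto\log\mathbb EX^t$ has derivative $2\delta_p\le2p/n$ at zero, by (3.1). Its second derivative is $\psi'(\frac{N-p}2-t)\le C/n$ for $|t|\le n/8$. In this range,
$$\mathbb E\Pi^t\le\exp\big(2\vartheta^2|t|+C\vartheta^2t^2/p\big).$$
We may take $t=\pm p/\vartheta$, because $p/\vartheta=n\vartheta/T\le n/8$. This gives $\|e^{|\log\Pi|/(4\vartheta)}\|_{4p}\le C$. By convexity,
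$$|\Pi-1|\le e^{|\log\Pi|}-1\le4\vartheta\, e^{|\log\Pi|/(4\vartheta)}.$$
Hence, for small $c$,
$$\|\Pi-1\|_{4p}\le C\vartheta,\qquad\|\Pi\|_{4p}\le2. \tag{5.16}$$

*Controlling $\Omega_T$.* Without resampling or perturbations, the precision at time $T$ would be
$$\overline\Omega=I+(F^T)^\top(\Omega_0-I)F^T\succeq\tfrac12I.$$
Fix $v$ with $v^\top\overline\Omega v=1$. Set $v_k=F^{T-k}v$ and $a_k=v_k^\top\Omega_kv_k$. By Lemma A.1(b),
$$a_k=X_ka_{k-1}+v_k^\top R_kv_k,$$
where the $X_k$ are independent copies of $X$. The nonnegative deterministic numbers $a_0,v_1^\top Rv_1,\dots,v_T^\top Rv_T$ sum to one. Also $|v_k^\top(R_k-R)v_k|\le2\vartheta/T$. Expanding the recursion and applying Minkowski's inequality and (5.16), we get
$$\max_{k\le T}\|a_k\|_{4p}\le C,\qquad\|a_T-1\|_{4p}\le C\vartheta.$$

Let $\Delta=|\overline\Omega^{-1/2}\Omega_T\overline\Omega^{-1/2}-I|$. The unit sphere has a $\frac14$-net with at most $9^p$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net [14, Chapter 4]. Therefore
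$$\|\Delta\|_{4p}\le2\cdot9^{1/4}\,C\vartheta.$$
The first assertion follows from
$$|\Omega_T-I|\le\Delta\big(1+\epsilon^2|\Omega_0-I|\big)+\epsilon^2|\Omega_0-I|.$$

*Controlling $q_k$.* Since $\Omega_k\succeq F^\top\Omega_k'F$,
$$q_k\le h_{k-1}^\top\Omega_k'h_{k-1}=\widetilde X_kq_{k-1},$$
where the $\widetilde X_k$ are again independent copies of $X$. Thus $\|q_k\|_2\le2q_0$ for $k\le T$, which proves the second assertion.

*Controlling $V_T$.* Put $z_k=v_k^\top\Omega_kh_k$. For $k\ge1$ this equals $v_{k-1}^\top\Omega_k'h_{k-1}$. By Lemma A.1(c),
$$\mathbb Ez_k^2\le\Big(1+\frac{Cp}n\Big)\Big(\mathbb Ez_{k-1}^2+\frac{\mathbb E[a_{k-1}q_{k-1}]}{n-p}\Big).$$
Since $\mathbb E[a_kq_k]\le Cq_0$, we obtain $\mathbb Ez_T^2\le C(z_0^2+Tq_0/n)$.

Sum this bound over $v=\overline\Omega^{-1/2}e_i$, $i\le p$. The terms $z_0^2$ add up to $|\overline\Omega^{-1/2}(F^T)^\top\Omega_0h_0|^2\le2\epsilon^2|\Omega_0|q_0$. Hence
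$$\mathbb E|\overline\Omega^{-1/2}\Omega_Th_T|^2\le C(\epsilon^2|\Omega_0|+\vartheta^2)q_0.$$
Separating the cases $\Delta\le\frac12$ and $\Delta>\frac12$ gives
$$(1+\Delta)q_T\le3|\overline\Omega^{-1/2}\Omega_Th_T|^2+3\Delta q_T.$$
By Cauchy–Schwarz, we therefore have both
$$\mathbb E[(1+\Delta)q_T]\le C(\epsilon^2|\Omega_0|+\vartheta)q_0\quad\text{and}\quad\mathbb E[(1+\Delta)q_T]\le Cq_0.$$

Finally, $|\overline\Omega|\le1+\epsilon^2|\Omega_0|$ implies $V_T\le(2+\epsilon^2|\Omega_0|)(1+\Delta)q_T$. Use the first bound for the term $2$ and the second for the term $\epsilon^2|\Omega_0|$. This gives $\mathbb EV_T\le C(\epsilon^2+\vartheta)V_0$. It remains to choose $m_0$ large and $c$ small. ∎

#### 5.4.2. Accounting for the Stable Modes

Take the constant in Theorem 3.3 large enough that $\vartheta\le c$ and $\delta_p\le p/n<(\log2)/\tau\le\lambda_p$. Then $r=p$ and $\lambda_{p+1}<0$. By (5.6), Lemma 5.3, and (5.13), all of
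$$Q_j,\quad Q_j^f,\quad J_j,\quad B_j,\quad B_j^f,\quad b_j \tag{5.17}$$
decay exponentially.

Return to a fixed basis adapted to the unstable and stable subspaces, with the basis of $\mathcal U$ orthonormal for $|\cdot|_*$. The change of basis is block diagonal, and it and its inverse are polynomially bounded. The quantities (5.17) thus still decay exponentially. Equations (5.4), (5.5), and (5.10) now hold with $A_\pm,H_\pm$ in place of $D_\pm,H_{j,\pm}$.

With $F=A_+^{-1}$, the definition of $|\cdot|_*$ gives $R:=H_+^\top H_+=I-F^\top F$. Hence $|F|\le1$, and $|F^\tau|\le\frac12$ by the definition of $\tau$. The precision $\Omega_j$ follows (5.15) with $R_j=G_j^\top\Gamma_j^{-1}G_j$, and $R_j\to R$ almost surely. By (5.10), the vector $\widetilde x_j=(x_j+\nu_{j+1})_+$ satisfies
$$\widetilde x_j=\Psi_j\widetilde x_{j-1}+\xi_j,\qquad|\Omega_j^{1/2}\xi_j|\le|\eta_j|+|H_-b_j|+|\zeta_{j+1}|. \tag{5.18}$$
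We use the filtration $\mathcal F_j^+=\mathcal F_j\vee\sigma(\zeta_{j+1})$. The matrix $W_j$ is independent of $\mathcal F_{j-1}^+$.

Fix $L$. From the first time $j>L$ at which $|R_j-R|>\vartheta/T$ or $|H_-b_j|>1$, replace $R_j$ by $R$ and $\xi_j$ by zero in (5.15) and (5.18), keeping the same $W_j$. The modified process agrees with the original one at all times on an event whose probability tends to one as $L\to\infty$.

Lemma 5.4 applies conditionally to the modified process on every block after time $L$. Write $\mathbb E_L$ for expectation given $\mathcal F_L^+$. Each $\mathbb E_L|\Omega_j|$ is finite, so the first assertion of the lemma gives
$$\sup_{j\ge L}\mathbb E_L|\Omega_j|<\infty,\qquad\limsup_{j\to\infty}\mathbb E_L|\Omega_j-I|\le C\vartheta. \tag{5.19}$$
The other two assertions give, for $j\ge l>L$,
$$\mathbb E_L|\Omega_j^{1/2}\Psi_j\cdots\Psi_{l+1}\xi_l|^2\le2^{1-\lfloor(j-l)/T\rfloor}\,\mathbb E_L\big[(1+|\Omega_l|)(1+|\eta_l|+|\zeta_{l+1}|)^2\big].$$
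The pair $(\eta_l,\zeta_{l+1})$ is independent of $(\Omega_l,\mathcal F_L^+)$, so the last expectation is bounded in $l$. The contribution of $\widetilde x_L$ decays geometrically in the same way. By Minkowski's inequality,
$$\sup_{j\ge L}\mathbb E_L|\Omega_j^{1/2}\widetilde x_j|^2<\infty\quad\text{almost surely.}$$

For the modified process, $\Omega_j^{1/2}\widetilde x_j$ is therefore bounded in probability, and (B1) gives $\Lambda(\Omega_j^{1/2}\widetilde x_j)\le0$. By (5.19) and Markov's inequality,
$$\limsup_{j\to\infty}\mathbb P(|\Omega_j-I|>t/4)\le C\vartheta/t.$$
Letting $L\to\infty$ transfers these three statements to the original process.

In the fixed basis, Lemma 5.1(b) bounds $\mathbb E|\Omega_j^{-1}|$ and $\mathbb E|\nu_j|^2$ uniformly in $j$. Thus $x_{j,+}$ is bounded in probability and $\Lambda(x_{j,+})\le0$. By (5.10) and (5.17), $x_{j,-}\to0$. This proves the claims about the error.

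Finally, let the columns of $P_+$ be the chosen basis of $\mathcal U$, so that $\Sigma_\infty=P_+P_+^\top$. By (5.17), $\widehat\Sigma_j-P_+\Omega_j^{-1}P_+^\top\to0$ in the original coordinates. If $|\Omega_j-I|\le t/4$, then
$$|P_+(\Omega_j^{-1}-I)P_+^\top|\le\tfrac t3|\Sigma_\infty|.$$
This proves (3.4). ∎

## 6. Conclusions

For deterministic linear dynamics, Gaussian resampling lowers the $i$-th growth rate available to the square-root ensemble by $\delta_i$. Avoiding divergence therefore requires at least of order $p/\min\{1,\lambda_p\}$ particles, and the same requirement holds for perturbed observations. For the square-root update and hyperbolic dynamics, order $p\tau$ particles suffice.

Several questions remain open. With sparse observations, $\tau$ can be much larger than $1/\min\{1,\lambda_p\}$, and our necessary and sufficient conditions then differ. For perturbed observations we have proved collapse and divergence, but neither exact rates nor tracking. Finally, nondegenerate dynamics noise prevents exponential collapse, and it would be useful to know how much noise is needed to prevent divergence.

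## Appendix A. Technical Results

The following facts are classical; see [11, Section 3.2] and [15].

**Lemma A.1 (Wishart Matrices).** *Let $S=XX^\top/n$, where the $n$ columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors. Suppose the leading block of $\Sigma$ of order $m\le n$ is invertible. Let $(\Omega,B,Q)$ and $(\Omega',B',Q')$ be the corresponding blocks (5.3) of $\Sigma$ and $S$.*

*(a) We have*
$$\Omega'=\Omega^{1/2}W^{-1}\Omega^{1/2},\qquad B'=B+Q^{1/2}Z(\Omega'/n)^{1/2},$$
*where $nW$ is a standard $m\times m$ Wishart matrix with $n$ degrees of freedom and $Z$ has independent standard normal entries. The matrix $nQ'$ is Wishart with scale $Q$ and $n-m$ degrees of freedom.*

*(b) For a unit vector $v$, the variable $v^\top W^{-1}v$ has law $n/\chi^2_{n-m+1}$. The determinant of $W$ has the law of a product of independent variables $\chi^2_{n-i+1}/n$, $1\le i\le m$.*

*(c) If $n\ge m+4$, then for all $v,w\in\mathbb R^m$,*
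$$\mathbb E(v^\top W^{-1}w)^2\le\frac{n^2}{(n-m-1)(n-m-3)}\Big((v^\top w)^2+\frac{|v|^2|w|^2}{n-m}\Big).$$

*Proof.* For (a), write $X_-=BX_++Q^{1/2}\widetilde Z$, with $\widetilde Z$ standard Gaussian and independent of $X_+$. Project the rows of $\widetilde Z$ onto the row space of $X_+$ and onto its orthogonal complement. The first projection gives $B'$ and the second gives $Q'$. This argument allows $Q$ to be singular.

Part (b) follows from the Bartlett decomposition and orthogonal invariance.

For (c), rotate so that $v$ is parallel to $e_1$ and $w\in\operatorname{span}(e_1,e_2)$. The prefactor in (c) equals $\mathbb E(W^{-1})_{11}^2$. The claim then follows from $\mathbb E(W^{-1})_{12}^2=\mathbb E(W^{-1})_{11}^2/(n-m)$ and $\mathbb E[(W^{-1})_{11}(W^{-1})_{12}]=0$. ∎
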